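# When Is the Sum-of-Squares Solution to PnP Exact? Symmetry Groups and Four-Point Failures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Perspective-n-Point (PnP) problem can be written as the minimization of a quartic form over the sphere $S^3$. Keren, Osadchy and Shahar solve it with a $10\times10$ Sum Of Squares (SOS) relaxation, which is fast but not always exact. We ask what structure in the input guarantees exactness, and give two answers. First, we classify all orthogonal symmetry groups. For $G\subset O(4)$, every non-negative $G$-invariant quartic is SOS if and only if $G$ is not conjugate to a subgroup of $\pm S_5$, the symmetries of a regular simplex and their negatives. Second, for every non-coplanar scene, the relaxation fails for some lines of sight and some positive weights on the correspondences. With unit weights, the smallest number of correspondences for which it can fail is four.

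**Keywords:** the PnP problem; polynomial optimization; sums of squares; symmetry

## 1. Introduction

In the PnP problem, a calibrated camera observes known points $p_1,\dots,p_n\in\mathbb R^3$, which we call the *scene*. The image supplies lines of sight with unit directions $u_1,\dots,u_n$, and the task is to recover the pose, a rotation $R$ and a translation $T$. Following [1–3], we minimize

$$F(R)=\min_T\sum_i w_i\|Q_i(Rp_i+T)\|^2,\qquad Q_i=I-u_iu_i^t. \tag{1}$$

The weights $w_i$ are positive; in [1] they all equal 1.

The function $F$ is a quadratic form in the entries of $R$. Representing $R$ by a unit quaternion $q$, so that $Rv=qv\bar q$, turns $F$ into a *quartic*, meaning a homogeneous polynomial of degree four on $\mathbb R^4$.

Keren, Osadchy and Shahar [1] give two algorithms for minimizing this quartic. The first is a small SOS relaxation, which carries no guarantee. The second is a guaranteed approximation, which applies a theorem of Hilbert on many slices of $S^3$. It is natural to ask when the first algorithm is known in advance to suffice:

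1. Which symmetries of the cost force the relaxation to be exact?
2. For which scenes, and for how many points, is it exact whatever the image?

Section 2 defines the relaxation and reviews earlier work. Sections 3 and 4 treat the two questions. Section 5 applies the symmetry classification to PnP data, and Section 6 concludes. One auxiliary proof is deferred to Appendix A.

## 2. The SOS Relaxation

**Definition 1** ([1]). *For a quartic $f$, let*

$$\gamma(f)=\max\{\gamma:\ f-\gamma\|q\|^4\text{ is a sum of squares of quadratic forms}\}.$$

*The relaxation is* exact *for $f$ if $\gamma(f)=\min_{S^3}f$. Otherwise it* fails.

The SOS cone is closed and has $\|q\|^4$ in its interior. Hence the maximum is attained, $\gamma$ is continuous, and failure is an open condition on $f$. It is also an open condition on the data in Equation (1), wherever $\sum w_iQ_i$ is invertible. We shall use the standard fact that the quadratic forms in $q\in S^3$ are precisely the affine functions of $R$.

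Failing instances were constructed by Alfassi, Keren and Reznick [4] and by Brynte et al. [5]. Under regularity assumptions, relaxations of this kind are exact near noise-free data [6]. In [3], exactness is taken as an assumption, and finding a condition on the input is described as open.

Several individual symmetry groups are understood. Non-negative quartics in four variables are SOS if they are invariant under all sign changes [7], or under the reflection group of type $D_4$ [8]. Invariance under permutations of the four variables does not suffice (Choi and Lam; see [9]). Neither does invariance under the symmetries of a simplex [10].

The closest recent work is that of Zhou, Chen and Xia [11]. They give an exact semidefinite formulation of homogeneous quadratic optimization over $3\times2$ matrices with orthonormal columns. In quaternion coordinates, their objectives are the quartics invariant under a complex structure, and these include the costs of all coplanar scenes. That case is theirs, and it is one ingredient of our classification.

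We add two results:

- **Symmetry (Theorem 1).** We decide, for every subgroup of $O(4)$, whether it forces exactness. Up to conjugacy, there is a single maximal group that does not.
- **Scenes (Theorem 2).** When weights are allowed, the guarantee for coplanar scenes extends to no other scene. With unit weights, failure occurs on an open set of instances for every $n\ge4$.

## 3. Question 1: Exactness from Symmetry

Identify $\mathbb R^4$ isometrically with the hyperplane $x_1+\dots+x_5=0$ in $\mathbb R^5$. Permuting coordinates embeds $S_5$ in $O(4)$ as the symmetry group of a regular simplex. For a group $\Gamma$, we write $\pm\Gamma=\Gamma\cup(-\Gamma)$.

**Theorem 1.** *For a subgroup $G\subset O(4)$, the following are equivalent:*

1. *The relaxation fails for some $G$-invariant quartic.*
2. *Some non-negative $G$-invariant quartic is not SOS.*
3. *$G$ is conjugate in $O(4)$ to a subgroup of $\pm S_5$.*

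Subtracting $(\min_{S^3}f)\|q\|^4$ shows that 1 implies 2. Conversely, a quartic as in 2 has $\gamma(f)<0\le\min_{S^3} f$.

Lax and Lax [10] proved that

$$L(x)=\sum_{i=1}^5\prod_{j\ne i}(x_i-x_j) \tag{2}$$

is non-negative and not SOS. Adding a constant to all the $x_i$ does not change $L$, so the same holds for its restriction to our hyperplane. Thus 3 implies 2. The rest of this section proves that 2 implies 3.

### 3.1. Three Sufficient Symmetries

**Lemma 1.** *A non-negative quartic $f$ is SOS if, in some orthonormal coordinates with $z_1=q_1+iq_2$ and $z_2=q_3+iq_4$, it is invariant under one of the following:*

- *(a) the complex structure $(z_1,z_2)\mapsto(iz_1,iz_2)$;*
- *(b) the quarter turn $(z_1,z_2)\mapsto(z_1,iz_2)$;*
- *(c) all sign changes of $q_1,\dots,q_4$.*

**Proof.** Case (a) is the setting of [11]. Appendix A proves it in the form stated here.

Case (c) follows from Diananda's theorem [7]: a copositive $4\times4$ matrix is the sum of a positive semidefinite matrix and an entrywise non-negative one.

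Case (b) needs just one Hilbert slice. After rotating $z_2$,

$$f=f_4(q_1,q_2)+f_2(q_1,q_2)|z_2|^2+a|z_2|^4+b\operatorname{Re}z_2^4,\qquad b\ge0.$$

Hence $f=g(q_1,q_2,|z_2|)+2b(\operatorname{Re}z_2^2)^2$, where $g(q_1,q_2,t)=f_4+f_2t^2+(a-b)t^4$. The form $g$ is the restriction of $f$ to the slice $q_3=q_4$. It is therefore a non-negative ternary quartic, and is SOS by Hilbert's theorem [12].

Write $g=\sum(A_j+tB_j+c_jt^2)^2$, with $A_j,B_j$ forms in $q_1,q_2$. Averaging over $t\mapsto-t$ gives

$$g=\sum(A_j+c_jt^2)^2+t^2\sum B_j^2.$$

Substituting $t^2=q_3^2+q_4^2$ completes the proof. □

### 3.2. A Single Rotation

Recall that $SO(4)/\{\pm I\}=SO(3)\times SO(3)$, where the pair $(U,V)$ acts on rotations by $R\mapsto URV^{-1}$.

**Lemma 2.** *Suppose $(U,V)$ preserves a non-negative quartic $f$ that is not SOS. Then the rotation angles of $U$ and $V$, taken in $[0,\pi]$, form one of the unordered pairs*

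$$\{0,0\},\qquad\{\pi,\pi\},\qquad\{2\pi/3,\,2\pi/3\},\qquad\{2\pi/5,\,4\pi/5\}. \tag{3}$$

**Proof.** After conjugation, $U$ and $V$ rotate about the first axis, by angles $\alpha$ and $\beta$. They act on quaternions by

$$(z_1,z_2)\mapsto\big(e^{i(\alpha-\beta)/2}z_1,\ e^{i(\alpha+\beta)/2}z_2\big).$$

A quartic monomial $z_1^a\bar z_1^bz_2^c\bar z_2^d$ is multiplied by $e^{i(k\alpha+l\beta)}$, where $k-l=a-b$ and $k+l=c-d$. Here $k,l$ are integers, with $|k|,|l|\le2$ and $|k\pm l|\le4$.

Let $\Lambda\subset\mathbb Z^2$ be generated by the pairs $(k,l)$ occurring in $f$. By Lemma 1(a,b), none of the four congruences

$$k\equiv0\pmod 2,\qquad l\equiv0\pmod 2,\qquad k\pm l\equiv0\pmod 4 \tag{4}$$

holds throughout $\Lambda$.

The kernel of any surjection from $\mathbb Z^2$ onto $\mathbb Z_4$ or $\mathbb Z_2^2$ satisfies one of these congruences. So $\mathbb Z^2/\Lambda$ is finite, and its order $N$ is not divisible by 4. Also, $N$ divides a non-zero $2\times2$ determinant with entries in $\{0,\pm1,\pm2\}$. Such a determinant has absolute value at most 8 and different from 7. Thus $N\in\{1,2,3,5,6\}$.

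- If $2\mid N$, then $k+l$ is even on $\Lambda$, since the other two subgroups of index two are excluded by (4).
- If $3\mid N$, a non-trivial linear congruence modulo 3 holds on $\Lambda$. It cannot be $k\equiv0$ or $l\equiv0$, because then $k=0$ or $l=0$ throughout. So it is $k\pm l\equiv0$, for one choice of sign.
- If $N=6$, it follows that $k\pm l\equiv0\pmod6$. Then $k\pm l=0$ throughout, which is excluded.
- If $N=5$, the same size bounds exclude $k\equiv0$, $l\equiv0$ and $k\pm l\equiv0$ modulo 5. So $\Lambda$ is defined by $k\pm2l\equiv0$.

The character $e^{i(k\alpha+l\beta)}$ is trivial on $\Lambda$. For $N=1,2,3,5$, this leaves only the pairs in (3). □

### 3.3. Groups of Rotations

The alternating group $A_5\subset SO(4)$ maps injectively to $SO(3)\times SO(3)$. We call its image $\mathcal A$ the *twisted icosahedral group*.

**Lemma 3.** *Let $f$ be a non-negative quartic that is not SOS. Its group of symmetries in $SO(4)$ is conjugate, in $SO(4)$, to $\pm\Gamma$ for a subgroup $\Gamma\subset A_5$.*

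**Proof.** Let $K$ be the image of this group in $SO(3)\times SO(3)$. It is a compact Lie group, and by Lemma 2 its elements have order 1, 2, 3 or 5. So it contains no circle and is finite.

In (3), the angle of $U$ determines the angle of $V$. In particular, the first projection is injective, and

$$K=\{(U,\theta'(U)):U\in K_1\}$$

for a finite group $K_1\subset SO(3)$ and a homomorphism $\theta'$. The same reasoning applies to $\mathcal A$, which preserves $L$. Thus $\mathcal A=\{(U,\theta(U)):U\in\mathcal I\}$, where $\mathcal I$ is an icosahedral group.

The finite subgroups of $SO(3)$ whose elements have orders in $\{1,2,3,5\}$ are

$$1,\quad C_2,\quad C_3,\quad C_5,\quad V_4,\quad D_3,\quad D_5,\quad A_4,\quad A_5. \tag{5}$$

Here $V_4$ is the Klein four-group and $D_m$ is dihedral of order $2m$. Each is conjugate to a subgroup of $\mathcal I$, so we may assume $K_1\subset\mathcal I$.

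By (3), $\theta(U)$ and $\theta'(U)$ have the same trace for every $U\in K_1$. These two representations are therefore conjugate in $O(3)=\pm SO(3)$, hence in $SO(3)$. This conjugates $K$ into $\mathcal A$. □

### 3.4. Symmetries That Reverse Orientation

**Proof of Theorem 1, 2 implies 3.** Let $f$ be non-negative and not SOS. We may take $G$ to be its full symmetry group in $O(4)$. By Lemma 3, we may assume $G\cap SO(4)=\pm\Gamma$, with $\Gamma\subset A_5$.

If $G\subset SO(4)$, we are done. Otherwise $\pm\Gamma$ has index two in $G$, and we go through the list (5).

*Case 1: $\Gamma=A_5$.* This is the commutator subgroup of $\pm\Gamma$, so it is normal in $G$. Each $g\in G$ induces the same automorphism of $A_5$ as some $\sigma\in S_5$. The representation is absolutely irreducible, so $\sigma^{-1}g=\pm I$.

*Case 2: $\Gamma=C_5$ or $D_5$.* The unique subgroup $C$ of order five is normal in $G$. It rotates two orthogonal planes by different angles, so its centralizer in $O(4)$ is a torus $\mathbb T=SO(2)\times SO(2)$. Moreover, $G\cap\mathbb T=\pm C$.

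A 4-cycle $\sigma\in S_5$ normalizing $C$ generates all automorphisms of $C$. So the normalizer of $C$ in $O(4)$ is $\mathbb T\langle\sigma\rangle$. Since $\det\sigma=-1$, the group $G$ is generated by $\pm C$ and one element $t\sigma$, with $t\in\mathbb T$.

The element $\sigma^2$ reflects both planes, so it inverts $\mathbb T$. Consequently, $\sigma$ has no eigenvalue 1 on the Lie algebra of $\mathbb T$, and $t'\mapsto t'\sigma t'^{-1}\sigma^{-1}$ maps $\mathbb T$ onto itself. Conjugation by a suitable element of $\mathbb T$ therefore takes $t\sigma$ to $\sigma$, and it fixes $C$.

*Case 3: $\Gamma=C_3$ or $D_3$.* The unique subgroup $C$ of order three is normal in $G$. It rotates one plane and fixes the orthogonal plane. Hence $G\subset O(2)\times O(2)$, and $G\cap(SO(2)\times SO(2))=\pm C$.

Let $(X,Y)\in G$ have determinant $-1$.

- If $X$ is a rotation, then $(X,Y)^2=(X^2,I)\in C$, so $X^6=I$. Modulo $\pm C$, the element is $(I,\text{reflection})$.
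- If $Y$ is a rotation, then $(I,Y^2)\in\pm C$, so $Y=\pm I$. Modulo $\pm I$, the element is $(\text{reflection},I)$.

Thus $G$ is generated by $\pm C$ and at most one reflection of each kind. It lies in a conjugate of $\pm(S_3\times S_2)\subset\pm S_5$.

*Case 4: $\Gamma=V_4$ or $A_4$.* The group $D=\pm V_4$ is normal in $G$. Since $V_4$ acts by its regular representation, in suitable orthonormal coordinates $D$ consists of all even sign changes. Therefore

$$f=P(q_1^2,q_2^2,q_3^2,q_4^2)+c\,q_1q_2q_3q_4,$$

and $c\neq0$ by Lemma 1(c).

The four coordinate axes carry distinct characters of $D$, so $G$ consists of signed permutation matrices. These must preserve $q_1q_2q_3q_4$. Hence $G=DH$, for a group $H$ of permutation matrices.

The even permutations in $H$ form a subgroup of index two and of order $|\Gamma|/4\in\{1,3\}$. So $H$ is generated by a transposition or has order six, and in either case it fixes a coordinate. Thus $G\subset DS_3$. Up to sign, $DS_3$ fixes one axis and acts on its complement as the full symmetry group of a regular tetrahedron. It is therefore conjugate to $\pm S_4\subset\pm S_5$.

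*Case 5: $\Gamma=1$ or $C_2$.* Now $G/\{\pm I\}$ has order two or four. An element $g$ of determinant $-1$ has eigenvalues $1,-1,e^{\pm i\phi}$. If its order modulo $\pm I$ is two, then $g$ or $-g$ is a reflection, and is conjugate to a transposition. If that order is four, its eigenvalues are $1,-1,\pm i$, and it is conjugate to a 4-cycle. This settles the cyclic groups.

Otherwise, $G$ is generated by $-I$ and two distinct reflections $r,r'$ with $(rr')^2=\pm I$. As $rr'$ fixes a plane, the sign is positive. The reflections thus have orthogonal normals, and the pair is conjugate to $(12),(34)$. □

## 4. Question 2: Failure for Non-Coplanar Scenes

Moving or rescaling the scene does not affect exactness. If the scene lies in the first two coordinates, replacing $T$ by $-T$ in Equation (1) shows that $F$ is invariant under

$$R\mapsto R\operatorname{diag}(-1,-1,1).$$

On quaternions this map is a complex structure. By Lemma 1(a), the relaxation is therefore exact for every coplanar scene, and in particular for $n\le3$. We now show that both statements are the best possible.

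**Theorem 2.**

*(a) For every non-coplanar scene, there are lines of sight and positive weights for which the relaxation fails. All lines but one can be taken from a noise-free camera that has the scene in front of it. The angular error of the remaining line can be an arbitrarily small fraction of the angular size of the scene.*

*(b) For every $n\ge4$, the relaxation fails on a non-empty open set of $n$-point instances with unit weights.*

The idea is to choose three correspondences that are fitted exactly by eight poses, and to let a fourth correspondence break the tie.

### 4.1. Breaking a Tie Among Eight Poses

Given $c,h\in\mathbb R^8$, put $v_\nu=h_\nu-\min h$. Call $(c,h)$ *unbalanced* if one of the numbers $|c_\nu|\sqrt{v_\nu}$ exceeds the sum of the other seven. This condition is open, and is unchanged by positive scaling of $h$. It is the violation of Blekherman's Cayley–Bacharach inequality [13], which the next lemma adapts to a perturbed cost.

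**Lemma 4.** *Let $\rho_\varepsilon=\rho+O(\varepsilon)$ be linear maps of $(R,T)$, with $T\mapsto\rho(0,T)$ injective. Let $h_\varepsilon\to h$ be positive semidefinite quadratic forms in $(R,T)$. Suppose that $\rho$ vanishes at exactly eight poses $(R_\nu,T_\nu)$, and put $h_\nu=h(R_\nu,T_\nu)$. Suppose also that*

$$\sum c_\nu=0,\qquad\sum c_\nu R_\nu=0,\qquad (c,(h_\nu))\text{ is unbalanced}.$$

*Then, for all small $\varepsilon>0$, the relaxation fails for*

$$F_\varepsilon(R)=\min_T\big(\|\rho_\varepsilon(R,T)\|^2+\varepsilon h_\varepsilon(R,T)\big).$$

**Proof.** At $(R_\nu,T_\nu)$, the expression in parentheses equals $\varepsilon h_\nu+o(\varepsilon)$. It is everywhere at least $\varepsilon h_\varepsilon$. Poses at which it is $O(\varepsilon)$ have bounded $T$, and accumulate only at the eight zeros of $\rho$, whose rotations are distinct. Hence

$$F_\varepsilon(R_\nu)/\varepsilon\to h_\nu,\qquad \min_{SO(3)} F_\varepsilon/\varepsilon\to\min_\nu h_\nu. \tag{6}$$

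Let $b$ be the dominating index. Choose $t_\nu>\sqrt{v_\nu}$, for $\nu\ne b$, such that

$$S=\sum_{\nu\ne b}|c_\nu|t_\nu<|c_b|\sqrt{v_b}.$$

We have $S>0$, because $c_b\neq0$ and $\sum c_\nu=0$. Set $\mu_\nu=|c_\nu|/t_\nu$ for $\nu\ne b$, and $\mu_b=-c_b^2/S$.

Every affine function $g$ of $R$ satisfies $\sum c_\nu g(R_\nu)=0$. By the Cauchy–Schwarz inequality,

$$c_b^2\,g(R_b)^2\le S\sum_{\nu\ne b}\mu_\nu g(R_\nu)^2,$$

that is, $\sum_\nu\mu_\nu g(R_\nu)^2\ge0$. On the other hand,

$$\sum_\nu\mu_\nu v_\nu\le S-c_b^2v_b/S<0.$$

Both inequalities survive if we increase $\mu_\nu$ at an index with $v_\nu=0$, and then rescale. So we may assume $\sum\mu_\nu=1$.

The first inequality now gives $\gamma(F_\varepsilon)\le\sum\mu_\nu F_\varepsilon(R_\nu)$. The second gives $\sum\mu_\nu h_\nu<\min h_\nu$. The claim follows from (6). □

### 4.2. Three Points and a Distant Camera

Write $\mathbb R^3=\mathbb C\times\mathbb R$. After a similarity, any triangle has vertices $a_1,a_2,a_3$ on the unit circle at height zero, with $a_1a_2a_3=1$. For a distant camera, the three-point problem reduces to the equation

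$$z^2-2\bar z=\zeta. \tag{7}$$

This limit is known from the work of Rieck and Wang [14]. We derive the version we need.

**Lemma 5.** *Let $z_0,\dots,z_3$ be distinct, non-collinear solutions of (7), none on the unit circle. Let $c\neq0$ satisfy $\sum c_j=\sum c_jz_j=0$, with $c_j$ real. For small $s>0$, there are linearly independent directions $u_1,u_2,u_3$ for which exactly eight poses place each $a_i$ on its line of sight. These poses are*

$$(R_j^+,T_j^+)=(R_j,\,-R_jO_j),\qquad (R_j^-,T_j^-)=(R_j\operatorname{diag}(-1,-1,1),\,R_jO_j),$$

*where $O_j=(z_j+O(s),H_j)$ and $H_j=s^{-1/2}(1+O(s))$. Furthermore,*

$$\sum_jc_j(s)(R_j^+-R_j^-)=0,\qquad\text{with } c_j(s)\to c_j. \tag{8}$$

**Proof.** Place a camera at $O=(z,H)$, with $H>0$ and $H^2=1/s+\kappa$. Put $m_i=|a_i-z|^2$. The distance to $a_i$ is $\lambda_i=(1/s+\kappa+m_i)^{1/2}$.

Let $\{i,k,l\}=\{1,2,3\}$ and $d=|a_i-a_k|$. The squared distance between the unit directions from $O$ to $a_i$ and to $a_k$ is

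$$\frac{d^2-(\lambda_i-\lambda_k)^2}{\lambda_i\lambda_k}=sd^2\big(1-s\Phi_l(z,\kappa,s)\big).$$

Here $\Phi_l$ is analytic near $s=0$, and

$$\Phi_l(z,\kappa,0)=\kappa+\frac{m_i+m_k}{2}+\frac{(m_i-m_k)^2}{4d^2}.$$

We have $m_i=1+|z|^2-2\operatorname{Re}(z\bar a_i)$ and $(\bar a_i-\bar a_k)^2/d^2=-a_l$. Therefore

$$\Phi_l(z,\kappa,0)=\kappa'-\tfrac12\operatorname{Re}\big(a_l(z^2-2\bar z)\big),$$

where $\kappa'=\kappa+1+\tfrac32|z|^2-\operatorname{Re}\big(z(\bar a_1+\bar a_2+\bar a_3)\big)$ does not depend on $l$.

Consider the three equations $\Phi_l=-\tfrac12\operatorname{Re}(a_l\zeta)$. The $a_l$ are affinely independent, so at $s=0$ these are equivalent to $\kappa'=0$ and (7). The Jacobian determinant of $z^2-2\bar z$ is $4|z|^2-4$, so the four solutions are non-degenerate. The implicit function theorem gives four centers $O_j$ from which the triangle is seen under the same three angles.

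All four centers are above the plane, so their triples of directions have the same orientation. Hence there are unit vectors $u_i$ and rotations $R_j$ with

$$R_j(a_i-O_j)=\lambda_i^{(j)}u_i.$$

The pose $(R_j^\pm,T_j^\pm)$ sends $a_i$ to $\pm\lambda_i^{(j)}u_i$.

Any exact pose is determined by its signed depths, which solve the three quadratic equations $\|\lambda_iu_i-\lambda_ku_k\|^2=|a_i-a_k|^2$. The map $(z,\kappa)\mapsto\lambda$ is a local diffeomorphism, so the eight solutions $\pm\lambda^{(j)}$ are non-degenerate. By Bézout's inequality [15], an intersection of three quadrics has at most eight irreducible components. So there are no other solutions.

Finally, as $s\to0$,

$$\Big(\sqrt s\,\lambda_1,\ \frac{\lambda_2-\lambda_1}{\sqrt s},\ \frac{\lambda_3-\lambda_1}{\sqrt s}\Big)\to\Big(1,\ \frac{m_2-m_1}2,\ \frac{m_3-m_1}2\Big).$$

The last two entries are independent real-linear functions of $z$. Thus there is a relation $\sum c_j(s)\lambda^{(j)}=0$ with $c(s)\to c$. It implies $\sum c_j(s)R_j(a_i-a_k)=0$ for all $i,k$. So the first two columns of $\sum c_j(s)R_j$ vanish, which is (8). □

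### 4.3. Choosing the Image

We take two solutions of (7) close together. Geometrically, the camera is near the classical danger cylinder over the circumcircle.

**Lemma 6.** *Let $y\in\mathbb C$ satisfy $|y|\le1$, $\operatorname{Re}y\ge0$ and $y\notin\{1,\pm i\}$. There are $\zeta,z_j,c_j$ as in Lemma 5, and $\xi\in\mathbb C$, such that the eight coefficients $\pm c_j$ and the eight values*

$$h_j^\pm=|z_j-y\pm\xi|^2 \tag{9}$$

*are unbalanced.*

**Proof.** For $|\omega|=1$ and small $d>0$, put

$$z_0=\bar\omega^2+d\omega,\qquad z_1=\bar\omega^2-d\omega,\qquad z_{2,3}=-\bar\omega^2\pm i\omega\sqrt{4-d^2}.$$

Substitution shows that all four solve (7), with $\zeta=\bar\omega^4+(d^2-2)\omega^2$. Write $(\bar\omega^2-y)\bar\omega=A+iB$.

At $\omega=1$ and $d=0$, we have $A=1-\operatorname{Re}y>0$, and

$$|z_{2,3}-y|^2-|z_1-y|^2=4(1+\operatorname{Re}y\mp\operatorname{Im}y)>0. \tag{10}$$

As a function of $\omega$, $B$ is a non-zero trigonometric polynomial. Fix $\omega$ close to 1 such that these inequalities persist and $B\ne0$.

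For small $d$, the four points are distinct and non-collinear. They are off the unit circle, since $|z_{0,1}|^2=1\pm2d\operatorname{Re}\omega^3+d^2$ and $|z_{2,3}|$ is close to $\sqrt5$. The triangle $z_1z_2z_3$ stays non-degenerate as $d\to0$. So we may take $c_0=1$, and then $c_2,c_3=O(d)$.

Fix a small real $t$ with $0<tB<A$, and let $\xi=it(z_1-y)$. Then

$$h_1^+=h_1^-=(1+t^2)|z_1-y|^2,\qquad h_0^\pm-h_1^+=4d(A\mp tB)>0.$$

By (10), the other four values also exceed $h_1^+$ when $t$ and $d$ are small. The eight numbers $|c_\nu|\sqrt{v_\nu}$ are therefore

$$2\sqrt{d(A+tB)},\qquad 2\sqrt{d(A-tB)},\qquad 0,\qquad 0,$$

and four numbers of size $O(d)$. For small $d$, the first exceeds the sum of the rest. □

### 4.4. Proof of Theorem 2

**Part (a).** Choose four non-coplanar scene points. The barycentric coordinates of their circumcenter sum to 1, so one of them is less than $1/2$. Call the corresponding point $p_4=(y,\eta)$, and normalize the other three as in Section 4.2.

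The circumcenter is then $(0,\tau)$, with $\tau/\eta<1/2$. From $|y|^2+(\eta-\tau)^2=1+\tau^2$ we get $|y|<1$. Rotating by a cube root of unity preserves $a_1a_2a_3=1$, so we may also assume $\operatorname{Re}y\ge0$. Apply Lemma 6, and then Lemma 5.

Let $\beta_i$ be the barycentric coordinates of $y+\sqrt s\,\eta\xi$ in the triangle, and take $u_4$ parallel to $\sum\beta_iu_i$. In the pose $(R_j^+,T_j^+)$, this line of sight passes through $O_j$. Since $\sqrt s\,\lambda_i^{(j)}=1+O(s)$, it meets the plane of the triangle at

$$\frac{\sum_i\beta_ia_i/\lambda_i^{(j)}}{\sum_i\beta_i/\lambda_i^{(j)}}=y+\sqrt s\,\eta\xi+O(s).$$

At height $\pm\eta$, its horizontal position is therefore

$$y+\sqrt s\,\eta\big(\xi\pm(z_j-y)\big)+O(s).$$

The residual of $p_4$ in the pose $(R_j^\pm,T_j^\pm)$ is the distance from $(y,\pm\eta)$ to this line. The line becomes vertical as $s\to0$, so

$$\|Q_4(R_j^\pm p_4+T_j^\pm)\|^2=s\eta^2\big(h_j^\pm+o(1)\big),$$

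with $h_j^\pm$ as in (9). Fix $s$ small enough that these values and the coefficients $\pm c_j(s)$ are unbalanced.

Give the four points weights $1,1,1,\varepsilon$. Lemma 4 applies, with $\rho_\varepsilon=\rho$ formed by the first three residuals and $h_\varepsilon=\|Q_4(Rp_4+T)\|^2$. So the relaxation fails for small $\varepsilon$.

Give each remaining point its exact line of sight in the pose $(R_0^+,T_0^+)$, and a sufficiently small positive weight. Failure persists by continuity.

For small $s$, the whole scene lies in front of the camera at $O_0$, and has angular size of order $\sqrt s$. The only inexact line misses $p_4$ by $O(\sqrt s)$, at a distance of order $s^{-1/2}$. Its angular error is thus $O(s)$.

**Part (b).** Take $a_1=1$, $a_2=e^{-i\pi/4}$ and $a_3=y=e^{i\pi/4}$, and apply Lemmas 6 and 5. Define real numbers $\delta_i$ by $\sum\delta_i=0$ and $\sum\delta_ia_i=\sqrt s\,\xi$. Put $g=Q_3\sum\delta_iu_i$, and let $e$ be the vertical unit vector. Consider the four points

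$$a_1,\quad a_2,\quad a_3\pm\sqrt\varepsilon\,e,$$

with unit weights and lines of sight spanned by $u_1$, $u_2$ and $u_3\pm\sqrt\varepsilon\,g$.

With $X=Ra_3+T$, the last two points contribute

$$\frac{2}{1+\varepsilon\|g\|^2}\Big(\|u_3\times X+\varepsilon\,g\times Re\|^2+\varepsilon\|u_3\times Re+g\times X\|^2\Big).$$

The total cost thus has the form required in Lemma 4. The zeros of $\rho$ are the eight poses of Lemma 5, and $h=2\|u_3\times Re+g\times X\|^2$. At these poses,

$$h(R_j^\pm,T_j^\pm)=2\big\|u_3\times(R_je\mp\lambda_3^{(j)}g)\big\|^2.$$

Modulo the direction $R_j^{-1}u_3$, which is parallel to $a_3-O_j$, we have

$$e\equiv\sqrt s\,(y-z_j)+O(s^{3/2}),\qquad \lambda_3^{(j)}R_j^{-1}g\equiv\sqrt s\,\xi+O(s^{3/2}).$$

This direction becomes vertical, so $h(R_j^\pm,T_j^\pm)=2s(h_j^\pm+o(1))$. Choosing $s$ small and then $\varepsilon$ small, Lemma 4 gives failure.

For $n>4$, include $n-4$ further copies of the first correspondence. This only rescales one block of $\rho$, so the argument is unchanged. Since failure is an open condition, it holds for all nearby instances. □

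## 5. Results for Symmetric PnP Data

We say that a PnP instance is *symmetric under* $(U,V)$ if some permutation $\pi$ satisfies

$$p_{\pi(i)}=Vp_i,\qquad u_{\pi(i)}=\pm Uu_i,\qquad w_{\pi(i)}=w_i.$$

In that case $F(URV^{-1})=F(R)$. Since PnP costs are special quartics, additional groups might conceivably force exactness for them. They do not.

**Corollary 1.** *Let $K$ be a subgroup of $SO(3)\times SO(3)$. The relaxation is exact for all $K$-symmetric PnP instances if and only if $K$ is not conjugate to a subgroup of the twisted icosahedral group $\mathcal A$. This remains true if only unit weights are allowed.*

**Proof.** If a $K$-symmetric instance fails, apply Lemma 3 to $F-(\min F)\|q\|^4$. For the converse, it suffices to give one failing $\mathcal A$-symmetric instance with unit weights.

The group $\mathcal A$ has six subgroups $C$ of order five. For a generator $(U,V)$ of $C$, let $u_C$ and $p_C$ be unit vectors on the axes of $U$ and $V$. The scene consists of the twelve points $\pm p_C$, which form an icosahedron. Both points $\pm p_C$ are observed on the line spanned by $u_C$.

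This instance is $\mathcal A$-symmetric, and the optimal translation is zero. Hence

$$F=12-2\sum_Cf_C^2,\qquad f_C=u_C^tRp_C.$$

The quadratic form $f_C$ is $C$-invariant and ranges over $[-1,1]$ on $S^3$. It is therefore the difference of the squared lengths of the projections onto the two $C$-invariant planes.

Project $(1,0,0,0,0)$ and $(1,1,0,0,0)$ onto our hyperplane, and normalize them to unit vectors $x'$ and $x''$. The discrete Fourier transform along a 5-cycle shows that the two squared lengths are in the ratio $1:1$ for $x'$. For $x''$ the ratio is $(3+\sqrt5):(3-\sqrt5)$, in some order. So $f_C(x')=0$ and $f_C(x'')^2=5/9$, for every $C$. It follows that $F(x')=12$ and $F(x'')=16/3$.

An $A_5$-invariant polynomial of degree less than ten is symmetric. The invariant quartics on the hyperplane are thus spanned by $\|q\|^4$ and $L$. As $L(x')=25/16$ and $L(x'')=0$, we obtain

$$F=\frac{16}{3}\|q\|^4+\frac{64}{15}L.$$

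The minimum is $16/3$, and $L$ is not SOS, so the relaxation fails. □

For example, one symmetry of order four, or of any order greater than five, guarantees exactness. So does any group of more than 60 symmetries $(U,V)$. The icosahedral instance shows that the number 60 cannot be lowered.

## 6. Conclusions and Future Work

We studied when the $10\times10$ relaxation of [1] is guaranteed to return the global minimum of the PnP cost.

- A subgroup of $O(4)$ forces exactness for all its invariant quartics precisely when it is not conjugate into $\pm S_5$. The Lax–Lax form is thus a counterexample for every group that admits one. Up to scaling and a constant on $S^3$, it is the cost of a twelve-point PnP instance.
- The relaxation is exact for all lines of sight and all positive weights precisely when the scene is coplanar. With unit weights, it is exact for all $n$-point instances precisely when $n\le3$.

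Theorem 2(a) uses unequal weights, and the unit-weight scenes in Theorem 2(b) contain two nearby points. We do not know whether every non-coplanar scene has a failing image with unit weights; the regular tetrahedron is a natural first case. Another direction is to classify the symmetries that force exactness when several rotations are recovered together.

## Appendix A

We prove Lemma 1(a). The tools, extreme points and the matrix Fejér–Riesz theorem, are also those of [11]. We use the latter in the following form [16]: a non-negative real biform of degree two in $(\xi,\eta)$ and degree four in $(s,t)$ is a sum of squares of biforms of bidegree $(1,2)$.

Let $\mathcal V$ be the space of quartics invariant under $z\mapsto iz$. Its elements are $H+\operatorname{Re}g$, where $H$ is real of bidegree $(2,2)$ in $(z,\bar z)$ and $g$ is a holomorphic quartic. So $\dim\mathcal V=9+10=19$.

Let $\mathcal E$ be the 4-dimensional space of Hermitian forms. Let $\mathcal O$ be the 6-dimensional space of real parts of holomorphic quadratic forms. By averaging, the SOS elements of $\mathcal V$ are the sums of squares from $\mathcal E$ and from $\mathcal O$. They form a closed cone that spans $\mathcal V$.

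The dual cone is therefore pointed. It consists of the functionals $\ell$ for which $N(e)=\ell(e^2)$ on $\mathcal E$ and $M(o)=\ell(o^2)$ on $\mathcal O$ are positive semidefinite. It suffices to prove $\ell(f)\ge0$ when $\ell$ spans an extreme ray and $f\in\mathcal V$ is non-negative.

*Step 1: $N$ is singular.* Suppose not, and let $r=\operatorname{rank}M$. The functionals $\ell'$ whose form on $\mathcal O$ has $\ker M$ in its kernel make up a space of dimension at least

$$19-\big(21-r(r+1)/2\big).$$

For each of them, $\ell\pm\epsilon\ell'$ lies in the dual cone for small $\epsilon$. Extremality forces this dimension to be at most one, so $r\le2$.

Then $\ker M$ has real dimension at least four in $\mathcal O\cong\mathbb C^3$, and so contains a complex line. Hence $\ell(|g|^2)=0$ for a non-zero holomorphic quadratic form $g$. Factor $g=g_1g_2$ into linear forms. Then

$$|g|^2=(\operatorname{Re}g_1\bar g_2)^2+(\operatorname{Im}g_1\bar g_2)^2$$

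is a non-zero sum of squares from $\mathcal E$. This contradicts the positive definiteness of $N$.

*Step 2: after a complex linear change of coordinates, $e_0=\operatorname{Im}(z_1\bar z_2)$ lies in $\ker N$.* Take a non-zero $e\in\ker N$. If $e$ is indefinite, it is equivalent to $e_0$. Otherwise we may assume $e=|z_1|^2+\delta|z_2|^2$, with $\delta\in\{0,1\}$. Then

$$0=\ell(e|z_2|^2)=N(\operatorname{Re}z_1\bar z_2)+N(e_0)+\delta N(|z_2|^2),$$

so $N(e_0)=0$. In both cases, $\ell$ vanishes on $e_0\mathcal E$.

*Step 3: $\ell(f)\ge0$.* Restrict $f=H+\operatorname{Re}g$ to the points $z=\lambda(s,t)$, with $s,t$ real and $\lambda^2=\xi+i\eta$. The result,

$$|\lambda|^4H(s,t)+\operatorname{Re}\big(\lambda^4g(s,t)\big),$$

is a non-negative biform of bidegree $(2,4)$. It therefore equals $\sum(\xi A_j+\eta B_j)^2$, for real binary quadratic forms $A_j,B_j$.

Put $o_j=\operatorname{Re}\big((A_j-iB_j)(z)\big)\in\mathcal O$. Then $f-\sum o_j^2$ vanishes at all the points $\lambda(s,t)$. Its holomorphic part is consequently zero, and its $(2,2)$ part vanishes on $\mathbb R^2$.

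Restriction to $\mathbb R^2$ maps the 9-dimensional space of real $(2,2)$ forms onto the 5-dimensional space of binary quartics. Its kernel is 4-dimensional and contains $e_0\mathcal E$, so it equals $e_0\mathcal E$. Hence $\ell(f)=\sum\ell(o_j^2)\ge0$. □
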